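# Swap Omnipredicting Single-Index Models: Tight Bounds on the Number of Indices

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Tian and Yang [HTY25] showed that multi-index models with $O(\varepsilon^{-2})$ heads are $\varepsilon$-omnipredictors for single-index models (SIMs). Bateni et al. [BHH+26] later proved that one index is enough. In both results, the loss and the linear comparator are fixed for the whole population. We determine how far such guarantees extend to *swap* omniprediction, where both may be chosen after seeing the prediction.

Our main result is that $\widetilde\Theta(\varepsilon^{-2/3})$ indices are necessary and sufficient for monotone Lipschitz links, and $\Theta(\varepsilon^{-1/2})$ for bi-Lipschitz links. The answer changes if the prediction discloses its indices, as a vector of heads with strictly increasing links does. Then $\Theta(\varepsilon^{-2})$ indices are necessary and sufficient, even for the squared loss alone.

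The lower bounds come from explicit distributions, need no computational assumptions, and allow arbitrary post-processing. The upper bounds are existence theorems. The main one combines a topological argument on the Grassmannian with a rounding scheme driven by random projections.

## 1 Introduction

A predictor is often trained once and then used for many purposes. *Omniprediction* [GKR+22] makes this a learning goal. Given a distribution $\mathcal D$ over features $x$ and labels $y\in\{0,1\}$, it asks for one predictor $p$ that, after a loss-specific post-processing, competes with a comparator class on every loss in a family.

**Omniprediction for SIMs.** Let $x$ and $w$ lie in the unit ball of $\mathbb R^d$. Each monotone link $\sigma:[-1,1]\to[0,1]$ induces a *matching loss* $\ell_\sigma(t,y)=\int_0^t(\sigma(\tau)-y)\,d\tau$. An $\varepsilon$-omnipredictor for SIMs, with post-processings $k_\sigma$, satisfies

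$$\mathbb E[\ell_\sigma(k_\sigma(p(x)),y)]\le \mathbb E[\ell_\sigma(w\cdot x,y)]+\varepsilon\quad\text{for all }(\sigma,w).\tag{1}$$

Hu, Tian and Yang [HTY25] achieved (1) with a multi-index model $p(x)=(\sigma_t(w_t\cdot x))_{t\in[T]}$, whose $T=O(\varepsilon^{-2})$ heads are iterates of the Isotron. They asked whether one head suffices, and [BHH+26] showed that it does. This settles how small a predictor satisfying (1) can be. It leaves open how strong a guarantee a small predictor can offer.

**Choosing the loss after the prediction.** A user sees $p(x)$ before acting. She may apply a different loss to high-risk examples, or refit a linear model on them. Guarantee (1) covers neither use. *Swap omniprediction* [GKR23] covers both, by letting $(\sigma,w)$ in (1) depend on $p(x)$.

In one dimension, [HTY25] implicitly obtain this stronger property. Their analysis of the Pool-Adjacent-Violators algorithm against nondecreasing comparators (their Section 6.1) treats each level set of $p$ separately. Their high-dimensional analysis does not, which suggests our first question.

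> *How many indices does a multi-index model need in order to swap omnipredict SIMs?*

**Heads as sufficient statistics.** The predictor of [HTY25] outputs its entire vector of heads, which the authors interpret as sufficient statistics. When the links $\sigma_t$ are strictly increasing, this vector discloses the indices $w_t\cdot x$. Swap omniprediction then expresses sufficiency in a conditional sense: once the indices are known, no linear model helps much on any matching loss.

> *Can fewer than $\varepsilon^{-2}$ indices be sufficient statistics in this sense?*

### 1.1 Our results

We answer the first question up to a logarithmic factor, and the second up to a constant. The table gives the number of indices needed in the worst case over distributions and dimensions.

| Loss and comparator may depend on | Lipschitz links | Bi-Lipschitz links |
|---|---|---|
| nothing [BHH+26] | $1$ | $1$ |
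| the prediction (Theorem 1) | $\widetilde\Theta(\varepsilon^{-2/3})$ | $\Theta(\varepsilon^{-1/2})$ |
| the indices (Theorem 2) | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-2})$ |

**Swap omniprediction.** A *$T$-index predictor* is any measurable function of $T$ linear forms in $x$. This includes the multi-index models of [HTY25], however their heads are combined.

**Theorem 1** (Informal, see Theorems 3 and 4). *For links with slopes in $[\alpha,\beta]$, the number of indices needed for $\varepsilon$-swap omniprediction is*

$$\Omega\Big(\min\big\{\varepsilon^{-2/3},\,(\alpha\varepsilon)^{-1/2}\big\}\Big)\quad\text{and}\quad O\Big(\min\big\{\varepsilon^{-2/3}\log\tfrac1\varepsilon,\,(\alpha\varepsilon)^{-1/2}\big\}\Big).$$

*The upper bound is attained by a deterministic, exactly calibrated predictor with values in $[0,1]$.*

Thus the guarantee of [HTY25] can be strengthened to swap omniprediction with far fewer than $\varepsilon^{-2}$ indices. However, polynomially many are unavoidable, so the one-index theorem of [BHH+26] has no swap analogue.

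One might have expected the answer $1/\varepsilon$ for $\alpha=0$. A swap omnipredictor can need $\Omega(1/\varepsilon)$ distinct values (Remark 1), and each value faces its own comparator. Theorem 1 shows that much less than one index per value is enough.

**Disclosed indices.** We call a predictor *transparent* if its indices can be recovered from its output.

**Theorem 2** (Informal, see Theorem 5). *Transparent $\varepsilon$-swap omnipredictors need $\Theta(\varepsilon^{-2})$ indices. The lower bound holds even for the squared loss alone.*

For conditional sufficiency, then, the head count in [HTY25] is already the smallest possible order. Comparing the two theorems shows that a predictor saves polynomially many indices by withholding part of what it computes.

**Two-sided omnigaps.** The analysis of [HTY25] bounds a one-sided quantity, the *omnigap*, which relaxes the loss outcome indistinguishability of [GHK+23]. The two-sided version can be impossible for a monotone SIM [GHK+23, Section 7.4]. As a byproduct, we show that one index achieves it if the link need not be monotone (Corollary 1).

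**Limitations.** Our upper bounds do not come with efficient algorithms, and the function applied to the indices may be complicated. Theorem 2 does not cover head vectors whose links have flat pieces, which the Isotron may output. For those, we prove only the lower bound of Theorem 1.

### 1.2 Overview of approach

We first reduce swap omniprediction to a quantity that we call the *swap gap*. For Lipschitz links it is $\mathbb E\|\mathrm{Cov}(y,x\mid p)\|$. The problem is then to partition a low-dimensional projection of the data so that labels are nearly uncorrelated with features in each cell.

**A staircase with hidden coordinates.** Our first example has $K=2T$ groups whose label means are spaced $\approx1/K$ apart. In group $j$, the label also depends weakly on coordinate $j$ of a random unit vector in $\mathbb R^K$. A predictor that mixes groups leaves the label correlated with the group. A predictor that separates them tells the comparator which coordinate matters, and $T$ indices cannot capture all $2T$ coordinates. The dependence has strength $\approx1/K$ and the coordinate has size $\approx K^{-1/2}$, giving a gap of $K^{-3/2}$.

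**Balanced subspaces and calibrated rounding.** Let $q$ be the conditional mean of $y$ given the projection of $x$ onto a subspace $V$. For any function $\phi$, the vector $\mathbb E[\phi(q)(y-q)x]$ is orthogonal to $V$. A Borsuk–Ulam-type theorem gives an $m$-dimensional $V$ at which $m$ such vectors vanish. Randomly rounding $q$ to a grid of about $m$ points then leaves only the rounding error, which is $1/m$.

To gain another factor of $\sqrt m$, we correlate the rounding with the label, so that the rounded value stays calibrated *conditionally on the projection*. The error then lies in $V^\perp$. We build into $V$ a subspace from the low-$M^*$ estimate, which shrinks errors in $V^\perp$ by about $\sqrt m$.

This rounding needs information about $y$ from outside $V$, which we take from $m$ random indices. The key lemma says that the covariance these indices leave behind is about $\sqrt m$ times smaller than the amount by which they move the label mean. If they move it by more than a grid step, we can round. Otherwise, the remaining covariance is already about $m^{-3/2}$.

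**Forcing disclosure.** For Theorem 2, the label mean has three terms. A linear term and a quadratic term force any good projection to nearly reveal nine Gaussian coordinates. Those coordinates specify an address among $K$ others. The third term makes the label depend on the addressed coordinate with *constant* strength. A transparent predictor cannot hide the address, so its gap is $\approx K^{-1/2}$. Parity prevents the terms from cancelling each other.

### 1.3 Related work

**Omniprediction for SIMs.** The setting is due to [GHK+23], and the closest works are [HTY25] and [BHH+26]. The latter also determines the number of indices needed for multiclass omniprediction, which grows with the number of classes but not with $1/\varepsilon$.

**Swap omniprediction and multicalibration.** Gopalan, Kim and Reingold [GKR23] proved that swap omniprediction is equivalent to a swap version of multicalibration [HKRR18]. Our Lemmas 1 and 2 are a quantitative form of their equivalence, written with the conditional covariances of [GKR+22]. Later work studies regret and sample complexity [GJRR24, LSS25, CLNR26, Oko26]. In particular, the sample lower bound of [Oko26] also uses blocks of inputs with hidden sign perturbations. There the signs are unknown to the learner, whereas our distribution is known and the obstruction is rank. We are not aware of an earlier lower bound on the number of indices of a swap omnipredictor.

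**Techniques.** Our topological tool comes from the center transversal theorem [ŽV90, Dol92]. Combining a fixed point with randomized grid rounding follows Kakade and Foster [KF08]. Splitting a posterior into prescribed values is standard in Bayesian persuasion [KG11]. Lemma 5(a) is a version of the pinning lemma [Mon08, RT12, Eld20], which Lemma 5(b) refines to a relative bound. The Krylov argument in Section 5 resembles the iterative Hessian transformation of Cook and Li [CL02] in sufficient dimension reduction.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_s$ for the $L^s$ norm of a random variable, and $\mathbb B$ for the closed unit ball. The orthogonal projector onto $V$ is $P_V$. Logarithms are natural, and all implicit constants are absolute. Appendix A states the four external results we use.

**Model 1** (Agnostic SIM). Let $\mathcal D$ be a distribution on $\mathbb B\times\{0,1\}$, in any finite dimension. Fix $\beta>0$ and $0\le\alpha\le\min\{\beta,\frac12\}$. The family $\mathcal S_{\alpha,\beta}$ consists of the links $\sigma:[-1,1]\to[0,1]$ with

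$$\alpha(t-t')\le\sigma(t)-\sigma(t')\le\beta(t-t')\quad\text{for all }t'<t.$$

Comparators are the maps $x\mapsto w\cdot x$ with $w\in\mathbb B$.

The family is empty for larger $\alpha$. The main family in [HTY25] is $\bigcup_{\alpha>0}\mathcal S_{\alpha,\beta}$. Our bounds for $\alpha=0$ apply to it: the upper bounds by inclusion, and the lower bounds by letting $\alpha\to0$.

**Definition 1** (Multi-index predictor). A *$T$-index predictor* is a map $p(x)=h(Ux)$, where $U\in\mathbb R^{T\times d}$ and $h$ is a measurable map into any space $\Omega$. It is *transparent* if $Ux$ is a measurable function of $p(x)$. It is *calibrated* if $\Omega=[0,1]$ and $\mathbb E[y\mid p]=p$.

### 2.2 Swap omniprediction preliminaries

**Definition 2** (Swap omnipredictor). A predictor $p$ with measurable post-processings $k_\sigma:\Omega\to[-1,1]$ is an *$\varepsilon$-swap omnipredictor* if, for every measurable map $\omega\mapsto(\sigma_\omega,w_\omega)\in\mathcal S_{\alpha,\beta}\times\mathbb B$ with finite range,

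$$\mathbb E\big[\ell_{\sigma_p}(k_{\sigma_p}(p),y)-\ell_{\sigma_p}(w_p\cdot x,y)\big]\le\varepsilon,\qquad\text{where }p=p(x).$$

Constant maps recover (1). Our lower bounds allow $k_\sigma$ to depend on $\mathcal D$. Our upper bounds use the standard data-independent rule $k^\star_\sigma(v)$, the smallest minimizer of $\ell_\sigma(\cdot,v)$ on $[-1,1]$.

**Definition 3** (Swap gap). For a random variable $\omega$, let

$$\mathsf{SG}_\alpha(\omega):=\mathbb E\Big[\max_{w\in\mathbb B}\Big\{\mathrm{Cov}(y,w\cdot x\mid\omega)-\frac\alpha2\mathrm{Var}(w\cdot x\mid\omega)\Big\}\Big].$$

The swap gap is nonincreasing in $\alpha$, and $\mathsf{SG}_0(\omega)=\mathbb E\|\mathrm{Cov}(y,x\mid\omega)\|$. For calibrated $p$, the value $\mathsf{SG}_0(p)$ is the swap multicalibration error of [GKR23] against linear functions.

**Lemma 1** (A small gap suffices). *Any predictor $p$, post-processed to $k_\sigma^\star(\mathbb E[y\mid p])$, is an $\mathsf{SG}_\alpha(p)$-swap omnipredictor.*

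*Proof.* Condition on $p$, which fixes $(\sigma,w)$. Let $v$ and $t$ be the conditional means of $y$ and $w\cdot x$. The antiderivative of $\sigma$ is $\alpha$-strongly convex, so

$$\mathbb E[\ell_\sigma(w\cdot x,y)\mid p]\ge\ell_\sigma(t,v)+\frac\alpha2\mathrm{Var}(w\cdot x\mid p)-\mathrm{Cov}(y,w\cdot x\mid p).$$

Moreover, $\ell_\sigma(t,v)\ge\ell_\sigma(k_\sigma^\star(v),v)$, which is the predictor's conditional loss. Now average over $p$. ∎

In our constructions, $\mathbb E[y\mid p]$ is $p$ itself or its last coordinate. The converse of Lemma 1 holds after adding a constant feature.

**Lemma 2** (A small gap is necessary). *Suppose $\mathbb E[y\mid x]\in[\frac38,\frac58]$ under $\mathcal D$. Let $\mathcal D^+$ be the law of $(x^+,y)$, where $x^+=\frac12(1,x)$. Every $\varepsilon$-swap omnipredictor $p$ for $\mathcal D^+$, viewed as a function of $x$, has $\mathsf{SG}_\alpha(p)\le8\varepsilon$ under $\mathcal D$.*

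*Proof.* For $v\in[\frac38,\frac58]$, set $t_v=2v-1$ and $\sigma_v(t)=v+\alpha(t-t_v)$. Since $\alpha\le\frac12$, we have $\sigma_v\in\mathcal S_{\alpha,\beta}$. Also,

$$\ell_{\sigma_v}(t_v+s,y)-\ell_{\sigma_v}(t_v,y)=(v-y)s+\frac\alpha2s^2.\tag{2}$$

Take $v=\mathbb E[y\mid p]$ and $\mu=\mathbb E[x\mid p]$, and let $u\in\mathbb B$ be any measurable function of $p$. The vector $w=(2t_v-\frac14u\cdot\mu,\ \frac14u)$ has squared norm at most $\frac{10}{16}$, and $w\cdot x^+=t_v+\frac18u\cdot(x-\mu)$. For this comparator, the conditional mean of (2) is at most

$$-\frac18\Big(\mathrm{Cov}(y,u\cdot x\mid p)-\frac\alpha2\mathrm{Var}(u\cdot x\mid p)\Big).$$

For every action that is a function of $p$, the conditional mean of (2) is nonnegative.

To obtain a finite range, round $(v,w)$ to a fine net. This changes both losses arbitrarily little, uniformly over actions, because $\ell_{\sigma_v}(t,y)$ is Lipschitz in $(v,t)$. Taking the supremum over $u$ proves the claim. ∎

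For $\alpha=\frac12$, every $\sigma_v$ equals $(1+t)/2$. Its matching loss is the squared loss $(\frac{1+t}2-y)^2$, up to a constant. Viewing $p$ as a function of $x$ preserves both transparency and the bound on its number of indices.

For upper bounds, it is convenient to assume a density and to allow randomization. A *$T$-index signal* is a finitely-valued random variable $\omega$ whose law given $(x,y)$ depends only on $Ux$, for some $U\in\mathbb R^{T\times d}$. Its multiaccuracy error is $\mathsf{MA}(\omega):=\|\mathbb E[(y-\mathbb E[y\mid\omega])x]\|$. The next lemma, proved in Appendix B, removes both conveniences.

**Lemma 3.** *Let $\mathsf{err}$ be $\mathsf{SG}_\alpha$ or $\mathsf{MA}$, and let $T\ge1$. Suppose that whenever $x$ has a Lebesgue density, there is a $T$-index signal with $\mathsf{err}\le\varepsilon$. Then for every $\mathcal D$ and $\eta>0$, there is a deterministic, finitely-valued, calibrated $T$-index predictor with $\mathsf{err}\le\varepsilon+\eta$.*

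## 3 A Lower Bound for Swap Omniprediction

This section proves the lower bound in Theorem 1. One distribution works for all $\alpha$ and $\beta$.

**Theorem 3.** *For every $T\ge1$, there is a distribution in dimension $4T+1$ on which every $T$-index $\varepsilon$-swap omnipredictor has*

$$\varepsilon\ge\min\Big\{\frac{2^{-13}}{T^{3/2}},\ \frac{2^{-21}}{\alpha T^2}\Big\}.$$

*Proof.* Let $K=2T$ and $a=\frac1{16K}$, and put $q_j=\frac38+(4j-2)a$ for $j\in[K]$. Draw $J$ uniformly from $[K]$. Independently, draw $\xi$ uniformly from the unit sphere in $\mathbb R^K$. Define $\mathcal D$ by

$$x=\frac1{\sqrt2}(e_J,\xi),\qquad \mathbb E[y\mid x]=f:=q_J+a\,\mathrm{sign}(\xi_J)\in\Big[\frac38,\frac58\Big].$$

The hard distribution is $\mathcal D^+$. By Lemma 2, it suffices to bound the swap gap under $\mathcal D$ of an arbitrary $T$-index predictor $p$.

There is an orthogonal projector $P$ on $\mathbb R^K$, of rank at most $T$, such that $p$ is a function of $(J,P\xi)$. Let $\mathcal F$ be the $\sigma$-algebra generated by this pair. Let $v=\mathbb E[y\mid p]$, let $\hat J$ be the first index minimizing $|q_j-v|$, and let $\theta=\Pr[J\ne\hat J]$. We will find a function $u\in\mathbb B$ of $p$ with

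$$\mathbb E[(y-v)\,u\cdot x]\ge\gamma:=\frac a{8\sqrt{2K}}=\frac{2^{-9}}{T^{3/2}},\qquad\mathbb E[(u\cdot x)^2]\le\frac1K.\tag{3}$$

**Case 1: $\theta\ge\frac18$.** Take $u=(u',0)$, where $u'_j=K^{-1/2}\,\mathrm{sign}(q_j-v)\,\mathbf 1[j\ne\hat J]$. When $J\ne\hat J$, we have $|q_J-v|\ge2a$, and so $(f-v)\,\mathrm{sign}(q_J-v)\ge a$. Hence $\mathbb E[(y-v)\,u\cdot x]\ge a\theta/\sqrt{2K}$. Since $(u\cdot x)^2\le\frac1{2K}$, this gives (3).

**Case 2: $\theta<\frac18$.** Let $\eta=(I-P)\xi$ and $u=(0,(I-P)e_{\hat J})$, so that $u\cdot x=\eta_{\hat J}/\sqrt2$. Given $\mathcal F$, the vector $\eta$ is uniform on a centered sphere of radius at most $1$, in a subspace of dimension at least $K/2$. Thus

$$\mathbb E[\eta\mid\mathcal F]=0,\qquad\mathbb E[\eta\eta^\top\mid\mathcal F]\preceq\frac2KI.$$

This gives the second part of (3), as well as $\mathbb E[|\eta_J-\eta_{\hat J}|\mid\mathcal F]\le2/\sqrt K$. Because $J$, $\hat J$ and $v$ are $\mathcal F$-measurable,

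$$\mathbb E[(y-v)\eta_{\hat J}]=a\,\mathbb E[\mathrm{sign}(\xi_J)\eta_{\hat J}]\ge a\Big(\mathbb E[\mathrm{sign}(\xi_J)\eta_J]-\frac{2\theta}{\sqrt K}\Big).$$

By symmetry, $\mathbb E[\mathrm{sign}(\xi_j)\xi]=\kappa e_j$, where $\kappa=\mathbb E|\xi_1|\ge\sqrt{2/(\pi K)}$. Therefore

$$\mathbb E[\mathrm{sign}(\xi_J)\eta_J]=\frac\kappa K\,\mathrm{tr}(I-P)\ge\frac\kappa2\ge\frac3{8\sqrt K}.$$

The last two displays give the first part of (3).

In both cases, using $w=\lambda u$ in Definition 3 shows that $\mathsf{SG}_\alpha(p)\ge\lambda\gamma-\alpha\lambda^2/(2K)$ for every $\lambda\in[0,1]$. With $\lambda=\min\{1,\gamma K/\alpha\}$, we obtain

$$\mathsf{SG}_\alpha(p)\ge\frac12\min\Big\{\gamma,\frac{\gamma^2K}\alpha\Big\}=\min\Big\{\frac{2^{-10}}{T^{3/2}},\frac{2^{-18}}{\alpha T^2}\Big\}.$$

Lemma 2 completes the proof. ∎

**Remark 1** (Number of values). For $\alpha=0$, the same example shows that $\Omega(1/\varepsilon)$ prediction values can be necessary, whatever the number of indices. If $p$ takes at most $K/2$ values, then $\theta\ge\frac12$. In Case 1, use instead $u'_j=\frac1{2(j-\hat J)}$ for $j\ne\hat J$, which has $\|u'\|\le1$. Since $|v-q_{\hat J}|\le2a$, we have $(f-v)u'_J\ge a/2$ whenever $J\ne\hat J$. Hence $\mathsf{SG}_0(p)=\Omega(1/K)$.

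## 4 Swap Omniprediction with Few Indices

We now show that Theorem 3 is nearly tight.

**Theorem 4.** *In any instance of Model 1 and for any $\varepsilon\in(0,\frac12)$, there is a deterministic, finitely-valued, calibrated $T$-index $\varepsilon$-swap omnipredictor, with post-processings $k_\sigma^\star$, where*

$$T=O\Big(\min\Big\{\varepsilon^{-2/3}\log\frac1\varepsilon,\ (\alpha\varepsilon)^{-1/2}\Big\}\Big).$$

Section 4.1 constructs the subspace we use. Section 4.2 treats bi-Lipschitz links as a warmup. Section 4.3 proves two lemmas on random indices, and Section 4.4 combines the pieces.

### 4.1 Balanced subspaces

**Proposition 1.** *Suppose $x$ has a density. Let $V_0$ be a subspace, and let $\phi_1,\dots,\phi_n:[0,1]\to\mathbb R$ be Lipschitz. There is a subspace $V\supseteq V_0$ with $\dim V\le\dim V_0+n$ such that $q=\mathbb E[y\mid P_Vx]$ satisfies*

$$\mathbb E[\phi_j(q)(y-q)x]=0\quad\text{for all }j.\tag{4}$$

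*Proof.* Write $s_j(V;\mathcal D)$ for the left side of (4). Since $y-q$ has mean zero given $P_Vx$, we have $s_j(V;\mathcal D)\perp V$. If $\dim V_0^\perp\le n$, take $V=\mathbb R^d$. Otherwise, let $V=V_0\oplus V'$, where $V'$ ranges over the $n$-dimensional subspaces of $V_0^\perp$. By Fact 1, applied within $V_0^\perp$, it suffices to show that each $s_j$ is continuous in $V$.

Let $V_i\to V$, and choose orthogonal matrices $O_i\to I$ with $O_iV=V_i$. Let $\mathcal D_i$ be the law of $(O_i^\top x,y)$. Then $s_j(V_i;\mathcal D)=O_i\,s_j(V;\mathcal D_i)$. Rotations act continuously on $L^1(\mathbb R^d)$, so $\mathcal D_i\to\mathcal D$ in total variation.

Let $q$ and $q_i$ be the conditional label means under $\mathcal D$ and $\mathcal D_i$, as $[0,1]$-valued functions of $P_Vx$. With $\chi_i=\mathrm{sign}(q-q_i)$,

$$\mathbb E_{\mathcal D}|q-q_i|=\mathbb E_{\mathcal D}[(y-q_i)\chi_i]-\mathbb E_{\mathcal D_i}[(y-q_i)\chi_i]\to0,$$

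where the equality holds because the subtracted term is zero. The integrand in (4) is bounded and Lipschitz in $q$. Hence $s_j(V;\mathcal D_i)\to s_j(V;\mathcal D)$, as required. ∎

The case $n=1$ already controls the omnigap of [HTY25] from both sides.

**Corollary 1.** *For every $\mathcal D$ and $\varepsilon>0$, there is a calibrated one-index predictor $p$ such that*

$$\big|\mathbb E[(p-y)(k_\sigma^\star(p)-w\cdot x)]\big|\le\varepsilon\quad\text{for all links }\sigma\text{ and all }w\in\mathbb B.$$

*Proof.* If $x$ has a density, apply Proposition 1 with $V_0=\{0\}$ and $\phi_1\equiv1$. The signal $\omega=\lfloor2q/\varepsilon\rfloor$ satisfies $|\mathbb E[y\mid\omega]-q|\le\varepsilon/2$, so $\mathsf{MA}(\omega)\le\varepsilon/2$. For any $\mathcal D$, Lemma 3 now gives a calibrated $p$ with $\|\mathbb E[(y-p)x]\|\le\varepsilon$. The term involving $k_\sigma^\star(p)$ vanishes by calibration. ∎

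### 4.2 Bi-Lipschitz links

For the rest of Section 4, fix an integer $m\ge8$. Set

$$\Delta=\frac1m,\qquad v_j=j\Delta,\qquad\phi_j(t)=\max\{0,1-|mt-j|\}\qquad(0\le j\le m).$$

The functions $\phi_j$ sum to $1$ on $[0,1]$.

**Proposition 2.** *If $x$ has a density and $\alpha>0$, there is an $(m+1)$-index signal $\omega$ with $\mathsf{SG}_\alpha(\omega)\le\frac1{2\alpha m^2}$.*

*Proof.* Apply Proposition 1 to $\phi_0,\dots,\phi_m$ with $V_0=\{0\}$. Let $\omega=j$ with probability $\phi_j(q)$. Then $\mathbb E[y-q\mid\omega]=0$, and (4) gives $\mathbb E[(y-q)x\mid\omega]=0$. Since $|q-v_\omega|\le\Delta$,

$$\mathrm{Cov}(y,w\cdot x\mid\omega)=\mathrm{Cov}(q,w\cdot x\mid\omega)\le\Delta\sqrt{\mathrm{Var}(w\cdot x\mid\omega)}\le\frac{\Delta^2}{2\alpha}+\frac\alpha2\mathrm{Var}(w\cdot x\mid\omega).\qquad∎$$

### 4.3 Random indices

Let $r=\log m\ge2$, and let $s=r/(r-1)\in(1,2]$ be its conjugate exponent. Then $m^{1/r}=e$ and $s-1\ge1/r$. If $|f|\le B$ and $\delta>0$, we have

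$$\|f\|_s\le B^{1/r}\|f\|_1^{1/s}\le(B/\delta)^{1/r}\big(\|f\|_1+\delta\big).\tag{5}$$

For a standard Gaussian vector $g$, the usual moment bound and $\|x\|\le1$ give

$$\mathbb E_g\|g\cdot x\|_r^r\le r^{r/2}.\tag{6}$$

Here and below, norms and unsubscripted expectations are over $(x,y)$, with the Gaussian vectors held fixed.

**Lemma 4.** *There is a subspace $V_0$ with $\dim V_0\le m$ such that every bounded function $f$ of $x$ with $\mathbb E[fx]\perp V_0$ satisfies $\|\mathbb E[fx]\|=O(\sqrt{r/m})\,\|f\|_s$.*

*Proof.* The set $\mathcal K=\{\mathbb E[fx]:\|f\|_s\le1\}$ is bounded, convex and symmetric. By Hölder's inequality and (6), its Gaussian width is at most $\mathbb E_g\|g\cdot x\|_r\le\sqrt r$. Let $V_0$ be the orthogonal complement of the subspace given by Fact 2. ∎

Next, let $G=(g_1,\dots,g_m)$ consist of independent standard Gaussian vectors. For $0\le t\le m$, let $\mathcal H_t$ be generated by $g_1\cdot x,\dots,g_t\cdot x$. Put $q_t=\mathbb E[y\mid\mathcal H_t]$ and $c_t=\mathrm{Cov}(y,x\mid\mathcal H_t)$. We use versions that are jointly measurable in $G$, obtained by conditioning on the product space.

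**Lemma 5** (Relative pinning). *For every distribution on $\mathbb B\times\{0,1\}$, the following hold.*

*(a) There are $G$ and $t<m$ with $\mathbb E\|c_t\|\le1/\sqrt m$.*

*(b) Let $\rho_t:=\dfrac{\mathbb E\|c_t\|}{\Delta+\mathbb E|q_t-q_0|}$. Then $\mathbb E_G\big[\min_{t<m}\rho_t\big]=O\big(r^{3/2}/\sqrt m\big)$.*

*Proof.* Fix $g_1,\dots,g_t$. Write $g=g_{t+1}$, $d_t=q_{t+1}-q_t$ and $b_t=\mathbb E\|c_t\|$. Since $g\cdot x$ is $\mathcal H_{t+1}$-measurable, $g\cdot c_t=\mathbb E[d_t\,(g\cdot x)\mid\mathcal H_t]$. Thus $X:=\mathbb E|g\cdot c_t|$ satisfies

$$X\le\mathbb E|d_t\,(g\cdot x)|,\qquad\mathbb E_gX=\sqrt{2/\pi}\;b_t,\qquad\mathbb E_gX^2\le b_t^2,\tag{7}$$

where the last bound is Minkowski's inequality.

(a) Applying Cauchy–Schwarz to (7) gives $\frac2\pi b_t^2\le\mathbb E_g\|d_t\|_2^2$. Martingale increments are orthogonal, so $\sum_{t<m}\|d_t\|_2^2\le\frac14$. Hence $\sum_{t<m}\mathbb E_Gb_t^2\le\frac\pi8<1$, which proves (a).

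(b) Call step $t$ *good* if $\|d_t\|_s\ge b_t/(12\sqrt r)$. By (7) and the Paley–Zygmund inequality, $X\ge b_t/3$ with probability at least $\frac1{2\pi}$ over $g$. By (6) and Markov's inequality, $\|g\cdot x\|_r>4\sqrt r$ with probability at most $4^{-r}\le\frac1{16}$. Hölder's inequality gives $X\le\|d_t\|_s\|g\cdot x\|_r$. So, given the past, each step is good with probability at least $\frac1{2\pi}-\frac1{16}>\frac1{11}$. By the Azuma–Hoeffding inequality, at least $m/22$ steps are good, except with probability $e^{-m/242}$.

Consider the potential $\Psi_t=\Delta^2+\|q_t-q_0\|_s^2\in[\Delta^2,2]$. Apply Fact 3 with $f=q_t-q_0+d_t/2$ and $h=d_t/2$. Conditioning on $\mathcal H_t$ shows that $\|f\|_s\ge\|q_t-q_0\|_s$, and so

$$\Psi_{t+1}\ge\Psi_t+\frac{s-1}2\|d_t\|_s^2\ge\Psi_t+\frac{\|d_t\|_s^2}{2r}.$$

By (5) with $B=1$ and $\delta=\Delta$, we also have $\Psi_t\le9(\Delta+\mathbb E|q_t-q_0|)^2$. Thus $\Psi$ never decreases, and a good step multiplies it by at least $1+\rho_t^2/(2592r^2)$.

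Let $\rho_*=\min_{t<m}\rho_t$. If at least $m/22$ steps are good, then

$$\frac m{22}\log\Big(1+\frac{\rho_*^2}{2592r^2}\Big)\le\log(2m^2)\le3r.$$

Since $r/m\le1$, this gives $\rho_*^2=O(r^3/m)$. On the remaining event, we use the trivial bound $\rho_*\le m$. This adds at most $me^{-m/242}=O(m^{-1/2})$ to the expectation. ∎

### 4.4 Proof of Theorem 4

**Proposition 3.** *If $x$ has a density, there is a $(3m+1)$-index signal $\omega$ with*

$$\mathsf{SG}_0(\omega)=O\Big(\Big(\frac{\log m}m\Big)^{3/2}\Big).$$

*Proof.* **The indices.** Take $V_0$ from Lemma 4. Apply Proposition 1 to $\phi_0,\dots,\phi_m$ to get $V\supseteq V_0$ with $\dim V\le2m+1$. Let $\mathcal F$ be generated by $P_Vx$, let $q=\mathbb E[y\mid\mathcal F]$, and abbreviate $\phi_j=\phi_j(q)$.

Apply Lemma 5(b) to the conditional law of $(x,y)$ given each value of $P_Vx$. By Fubini's theorem, some fixed $G$ achieves the bound on average over $P_Vx$. Let $t$ be the first index minimizing $\rho_t$ for the conditional law, so that $t$ is $\mathcal F$-measurable. Let $\mathcal H$ be generated by $\mathcal F$ and the variables $\mathbf 1[i\le t]\,g_i\cdot x$. Define

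$$q'=\mathbb E[y\mid\mathcal H],\qquad c'=\mathbb E[(y-q')x\mid\mathcal H],\qquad A=\mathbb E\big[|q'-q|\ \big|\ \mathcal F\big].$$

Our choices of $G$ and $t$ ensure that

$$\rho:=\mathbb E\Big[\frac{\|c'\|}{\Delta+A}\Big]=O\Big(\frac{r^{3/2}}{\sqrt m}\Big).\tag{8}$$

Every $\mathcal H$-measurable quantity is a function of $(P_Vx,g_1\cdot x,\dots,g_m\cdot x)$, and hence of $3m+1$ indices.

**The signal.** On the event $\{A<2\Delta\}$, output the *fine* symbol $(\mathrm{fine},\lfloor m^2q'\rfloor)$, and set $\pi_j=0$ for all $j$.

On the event $\{A\ge2\Delta\}$, let $S=\mathrm{sign}(q'-q)$ and $Z=\frac\Delta A(S-\mathbb E[S\mid\mathcal F])$. Then

$$|Z|\le\frac{2\Delta}A\le1,\qquad\mathbb E[Z\mid\mathcal F]=0,\qquad\mathbb E[(y-q)Z\mid\mathcal F]=\Delta.\tag{9}$$

Write $mq=i+\theta$, where $i=\min\{\lfloor mq\rfloor,m-1\}$ and $\theta\in[0,1]$. Set

$$\pi_{i+1}=\theta+\theta(1-\theta)Z,\qquad\pi_i=1-\pi_{i+1},$$

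and let all other $\pi_j$ be zero. These are probabilities because $|Z|\le1$. Output the *coarse* symbol $j$ with probability $\pi_j$.

We claim that, on both events,

$$\mathbb E[\pi_j(y-v_j)\mid\mathcal F]=0,\qquad\sum_j|\pi_j-\phi_j|\le\frac{3\Delta}{\Delta+A},\qquad\sum_j\pi_j|q-v_j|\le\Delta.\tag{10}$$

If $A<2\Delta$, these follow from $\pi_j=0$ and $\sum_j\phi_j=1$. Suppose $A\ge2\Delta$. Since $v_{i+1}=q+(1-\theta)\Delta$ and $v_i=q-\theta\Delta$, (9) gives

$$\mathbb E[\pi_{i+1}(y-v_{i+1})\mid\mathcal F]=\theta(1-\theta)\Delta-\theta(1-\theta)\Delta=0,$$

$$\mathbb E[\pi_i(y-v_i)\mid\mathcal F]=-\theta(1-\theta)\Delta+(1-\theta)\theta\Delta=0.$$

Next, $\phi_{i+1}=\theta$ and $\phi_i=1-\theta$, so $\sum_j|\pi_j-\phi_j|=2\theta(1-\theta)|Z|\le\Delta/A\le3\Delta/(\Delta+A)$. The last part of (10) holds because $q\in[v_i,v_{i+1}]$.

It remains to bound the gap. A cell $E$ of the signal, with label mean $v_E$, contributes $\|\mathbb E[\mathbf 1_E(y-v_E)x]\|$ to $\mathsf{SG}_0(\omega)$.

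**Fine cells.** A fine cell $E$ is $\mathcal H$-measurable, and $|q'-v_E|\le m^{-2}$ on it. It therefore contributes at most $\mathbb E[\mathbf 1_E\|c'\|]+m^{-2}\Pr[E]$. By (8), the fine cells together contribute at most $3\Delta\rho+m^{-2}$.

**Coarse cells.** By (10), cell $j$ has label mean $v_j$, so it contributes $\|\mathbb E[\pi_j(y-v_j)x]\|$. We use the identity

$$\pi_j(y-v_j)=\phi_j\,(y-q)+(\pi_j-\phi_j)(y-q')+f_j,\qquad f_j:=(\pi_j-\phi_j)(q'-q)+\pi_j(q-v_j).\tag{11}$$

Multiply by $x$ and take expectations. The first term vanishes by (4). The second becomes $\mathbb E[(\pi_j-\phi_j)c']$. By (8) and (10), the norms of these vectors sum to at most $3\Delta\rho$.

For the third term, note that the left side of (11) and the first two terms on the right have mean zero given $\mathcal F$. Hence so does $f_j$. It follows that $\mathbb E[f_jx]\perp V\supseteq V_0$, and Lemma 4 applies. We have $|f_j|\le2$, and (10) gives

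$$\sum_j\|f_j\|_1\le\mathbb E\Big[\frac{3\Delta|q'-q|}{\Delta+A}\Big]+\Delta\le4\Delta.$$

By (5) with $B=2$ and $\delta=2m^{-2}$, we get $\sum_j\|f_j\|_s\le e^2(4\Delta+2(m+1)m^{-2})=O(\Delta)$. Therefore $\sum_j\|\mathbb E[f_jx]\|=O(\Delta\sqrt{r/m})$.

Adding all contributions,

$$\mathsf{SG}_0(\omega)\le6\Delta\rho+m^{-2}+O\big(\Delta\sqrt{r/m}\big)=O\big((r/m)^{3/2}\big).\qquad∎$$

*Proof of Theorem 4.* Suppose first that $x$ has a density. Proposition 3 with $m=O(\varepsilon^{-2/3}\log\frac1\varepsilon)$ gives a signal with $\mathsf{SG}_\alpha\le\mathsf{SG}_0\le\varepsilon/2$. For $\alpha>0$, Proposition 2 with $m=O((\alpha\varepsilon)^{-1/2})$ also gives $\mathsf{SG}_\alpha\le\varepsilon/2$. Use whichever has fewer indices. Lemma 3 with $\eta=\varepsilon/2$, followed by Lemma 1, proves the theorem for every $\mathcal D$. ∎

## 5 Transparent Predictors

The signal in Section 4 reveals little about its indices. We now show that withholding them is essential.

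**Theorem 5.** *In Model 1, the following hold.*

*(a) For $\varepsilon\in(0,\frac12)$, every distribution has a transparent $\varepsilon$-swap omnipredictor with $O(\varepsilon^{-2})$ indices.*

*(b) For every $T\ge1$, there is a distribution in dimension $O(T)$ on which every transparent $T$-index $\varepsilon$-swap omnipredictor has $\varepsilon=\Omega(T^{-1/2})$.*

Part (a) follows from Lemma 5(a) with $m=\max\{8,\lceil\varepsilon^{-2}\rceil\}$. It gives a matrix $U$ with at most $m$ rows and $\mathsf{SG}_0(Ux)\le\varepsilon$. Apply Lemma 1 to $p(x)=(Ux,\mathbb E[y\mid Ux])$. The rest of the section proves part (b).

### 5.1 The construction

Let $n$ be the least integer with $n\ge n_0$ and $K:=n^9\ge2T$, where $n_0$ is a sufficiently large absolute constant. Then $K=O(T)$. All asymptotic notation below refers to $n\to\infty$ and is uniform over predictors. Set $\Lambda=\log K$ and $\gamma=\Lambda^{-3}$.

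Let $\zeta=(z,\xi)$ be a standard Gaussian vector in $\mathbb R^9\times\mathbb R^K$. Index the coordinates of $\xi$ by $\{0,\dots,n-1\}^9$. The function $\Gamma(t)=\Pr[|\mathcal N(0,1)|\le|t|]$ is even and $1$-Lipschitz. Define the *address*

$$J=J(z):=\big(\lfloor n\Gamma(z_i)\rfloor\big)_{i\in[9]}.$$

It is uniformly distributed, and $J(-z)=J(z)$. Let $b\in\mathbb R^9$ be the all-ones vector, and let $H=\mathrm{diag}(1,\dots,9)$. Put $F=\frac12+F_1+F_2+F_3$, where

$$F_1=\gamma\,b\cdot z,\qquad F_2=\frac\gamma2z^\top Hz,\qquad F_3=\frac1{16}\mathrm{sign}(\xi_J).$$

Finally, define

$$x=\frac12\Big(\frac z\Lambda,\frac\xi{\sqrt K}\Big),\qquad\mathcal E=\big\{\|z\|\le\Lambda,\ \|\xi\|^2\le3K\big\}.$$

We have $\Pr[\mathcal E^c]\le e^{-\Omega(\Lambda^2)}$. On $\mathcal E$, we have $\|x\|\le1$ and, for large $n$, $F\in[\frac38,\frac58]$. The distribution $\mathcal D$ draws $\zeta$ conditioned on $\mathcal E$, and then draws $y\sim\mathrm{Bern}(F)$.

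### 5.2 Gaussian analysis

From now on, unsubscripted expectations are under the unconditioned Gaussian law. Fix a matrix $U$ with $T$ rows. Then $Ux$ generates the same $\sigma$-algebra $\mathcal F$ as $P\zeta$, for some orthogonal projector $P$ of rank at most $T$. Let $Q=I-P$, and write

$$P\zeta=(\hat z,\hat\xi),\qquad Q\zeta=(\check z,\check\xi).$$

The residual $Q\zeta$ is independent of $\mathcal F$ and has covariance $Q\preceq I$. Define

$$a_z=\mathbb E[F\check z\mid\mathcal F],\qquad a_\xi=\mathbb E[F\check\xi\mid\mathcal F].$$

These two conditional covariances cannot both be small.

**Lemma 6.** *If $\mathbb E\|a_z\|\le2K^{-1/4}$, then $\mathbb E\|a_\xi\|\ge\frac1{50}$.*

*Proof.* **The projection nearly determines $z$.** Let $M$ be the covariance of $\check z$. Then $0\preceq M\preceq I$ and $\hat z\sim\mathcal N(0,I-M)$. Expanding $z=\hat z+\check z$ in $F_1$ and $F_2$ gives

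$$a_z=\gamma Mb+\gamma MH\hat z+\mathbb E[F_3\check z\mid\mathcal F].\tag{12}$$

We have $\mathbb E[F_3z]=0$, and each coordinate of $\mathbb E[F_3\xi]$ equals $\frac1{16K}\sqrt{2/\pi}$. Hence $\|\mathbb E[F_3\check z]\|\le\|\mathbb E[F_3\zeta]\|\le K^{-1/2}$. Taking expectations in (12) shows that

$$\|Mb\|\le\delta:=3K^{-1/4}/\gamma=3\Lambda^3n^{-9/4}.$$

The product $F_3\check z$ is unchanged under $\zeta\mapsto-\zeta$. So the last term of (12) is an even function of $P\zeta$, and the odd part of $a_z$ is exactly $\gamma MH\hat z$. By the triangle inequality and symmetry,

$$\mathbb E\|a_z\|\ge\gamma\,\mathbb E\|MH\hat z\|\ge\gamma\sqrt{2/\pi}\,\|MH(I-M)^{1/2}\|\ge\gamma\sqrt{2/\pi}\,\|MH(I-M)\|.$$

Thus $\|MH-MHM\|\le\delta$. For every $u\in\mathbb R^9$, it follows that $\|MHu\|\le9\|Mu\|+\delta\|u\|$. By induction, $\|MH^ib\|=O(\delta)$ for $0\le i\le8$. The vectors $H^ib$ are the columns of a fixed invertible Vandermonde matrix, so $\|M\|=O(\delta)$.

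**The projection reveals the address.** Let $\hat J=J(\hat z)$ and $h=n^{-13/12}$. If $J_i\ne\hat J_i$, then either $|\check z_i|>h$, or $\Gamma(z_i)$ is within $h$ of a multiple of $1/n$. Therefore

$$\theta:=\Pr[J\ne\hat J]\le9\Big(\frac{\|M\|}{h^2}+2nh\Big)=O(\Lambda^3n^{-1/12}).$$

**The addressed coordinate remains correlated with the label.** Since $\hat J$ is $\mathcal F$-measurable, $\mathbb E\|a_\xi\|\ge\mathbb E[F\check\xi_{\hat J}]$. Given $\mathcal F$, the variable $\check\xi_{\hat J}$ has mean zero and variance at most $1$. So the constant term of $F$ contributes nothing, and $F_1+F_2$ contributes $O(\gamma)=o(1)$ in absolute value.

In the remaining term, replacing $\check\xi_{\hat J}$ by $\check\xi_J$ costs at most

$$2\sqrt\theta\,\big\|\max_j|\check\xi_j|\big\|_2=O\big(\sqrt{\theta\log K}\big)=o(1).$$

Conditioning on $z$ and using $\sum_jP_{jj}\le T$, where $j$ ranges over the coordinates of $\xi$, we get

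$$\mathbb E[\mathrm{sign}(\xi_J)\check\xi_J]=\sqrt{2/\pi}\;\mathbb E[Q_{JJ}]\ge\sqrt{2/\pi}\,\Big(1-\frac TK\Big)\ge\frac1{\sqrt{2\pi}}.$$

Hence $\mathbb E\|a_\xi\|\ge\frac1{16\sqrt{2\pi}}-o(1)\ge\frac1{50}$. ∎

### 5.3 Proof of Theorem 5(b)

The hard distribution is $\mathcal D^+$. A transparent predictor generates the same $\sigma$-algebra as its indices, and $\mathsf{SG}_\alpha\ge\mathsf{SG}_{1/2}$. By Lemma 2, it suffices to show that $\mathsf{SG}:=\mathsf{SG}_{1/2}(Ux)$ is $\Omega(K^{-1/2})$ under $\mathcal D$.

We first account for the conditioning on $\mathcal E$. Let $u\in\mathbb B$ be a measurable function of $Ux$, and let $R=u\cdot(x-\mathbb E[x\mid\mathcal F])$. Let $q=\mathbb E_{\mathcal D}[y\mid Ux]$, viewed as a $[0,1]$-valued function of $Ux$. Under the Gaussian law, $R$ has mean zero given $\mathcal F$, and both $F$ and $R$ have bounded fourth moments. Since $\Pr[\mathcal E^c]\le e^{-\Omega(\Lambda^2)}$, Hölder's inequality gives

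$$\mathbb E_{\mathcal D}\big[\mathrm{Cov}_{\mathcal D}(y,u\cdot x\mid\mathcal F)\big]=\mathbb E_{\mathcal D}[(F-q)R]=\mathbb E[(F-q)R]+o(1/K)=\mathbb E[FR]+o(1/K).$$

Also, $\mathbb E_{\mathcal D}[\mathrm{Var}_{\mathcal D}(u\cdot x\mid\mathcal F)]\le\mathbb E_{\mathcal D}R^2\le2\,\mathbb ER^2$. Therefore

$$\mathsf{SG}\ge\mathbb E[FR]-\frac12\mathbb ER^2-o(1/K).\tag{13}$$

We apply (13) in two cases, with the convention $0/\|0\|=0$.

Suppose $\mathbb E\|a_z\|>2K^{-1/4}$. Take $u=(2\Lambda K^{-1/4}a_z/\|a_z\|,\,0)$, which lies in $\mathbb B$ for large $n$. Then $\mathbb E[FR]=K^{-1/4}\,\mathbb E\|a_z\|$ and $\mathbb ER^2\le K^{-1/2}$. So (13) gives $\mathsf{SG}\ge K^{-1/2}$.

Otherwise, Lemma 6 applies. Take $u=(0,\,a_\xi/\|a_\xi\|)$. Then (13) gives

$$\mathsf{SG}\ge\frac{\mathbb E\|a_\xi\|}{2\sqrt K}-\frac1{8K}-o(1/K)\ge\frac1{128\sqrt K}.$$

In both cases $\mathsf{SG}=\Omega(K^{-1/2})=\Omega(T^{-1/2})$. ∎

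## A Standard Tools

**Fact 1** (Common zeros on the Grassmannian [ŽV90, Dol92]). *Let $1\le n<N$. Suppose $s_1,\dots,s_n$ are continuous maps assigning to each $n$-dimensional subspace $V\subset\mathbb R^N$ a vector in $V^\perp$. Then they have a common zero.*

This is the consequence of $w_{N-n}^{\,n}\ne0$, where $w_{N-n}$ is the top Stiefel–Whitney class of the bundle with fiber $V^\perp$.

**Fact 2** (Low-$M^*$ estimate [PT86]; see also [Ver18, Section 9.4]). *Let $\mathcal K\subset\mathbb R^d$ be bounded, convex and symmetric, with Gaussian width $w(\mathcal K)=\mathbb E_g\sup_{u\in\mathcal K}g\cdot u$. For every $m\ge1$, there is a subspace $E$ of codimension at most $m$ with $\sup_{u\in\mathcal K\cap E}\|u\|=O(w(\mathcal K)/\sqrt m)$.*

**Fact 3** (Uniform convexity [BCL94]). *For $1<s\le2$ and $f,h\in L^s$,*

$$\tfrac12\big(\|f+h\|_s^2+\|f-h\|_s^2\big)\ge\|f\|_s^2+(s-1)\|h\|_s^2.$$

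**Fact 4** (Purification [DWW51]). *Let $\lambda$ be a finite atomless measure, and let $f_1,\dots,f_n$ be integrable. Let $\pi_1,\dots,\pi_N$ be nonnegative measurable functions that sum to $1$. There is a measurable partition $E_1,\dots,E_N$ with $\int_{E_j}f_i\,d\lambda=\int\pi_jf_i\,d\lambda$ for all $i,j$.*

## B Deferred Proof from Section 2

*Proof of Lemma 3.* Call the integrals of $1,y,x,yx,xx^\top$ over a cell its *moments*. For a fixed number of cells, $\mathsf{err}$ is a continuous function of their moments. This holds also at cells of mass zero, because a cell's contribution is bounded by its mass.

Let $\mathcal A$ be the countable set of atoms of $x$, and fix a small $\tau>0$. Let $\mathcal D'$ be $\mathcal D$ conditioned on $x\notin\mathcal A$. If that event is null, take one index that is injective on $\mathcal A$ and go directly to the last two steps.

**Smoothing.** Draw $(x,y)\sim\mathcal D'$, and let $\tilde x=(1-\tau)x+\tau\nu$, where $\nu$ is independent and uniform on $\mathbb B$. Then $\tilde x\in\mathbb B$ has a density. By hypothesis, $(\tilde x,y)$ has a signal $\omega$ with conditional law $\pi(U\tilde x)$ and $\mathsf{err}\le\varepsilon$. We may assume that $U$ has at least one row and that its rows are linearly independent.

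Since $\|x-\tilde x\|\le2\tau$, the same signal has $\mathsf{err}\le\varepsilon+O(\tau)$ with respect to $(x,y)$. Its law given $(x,y)$ is $\bar\pi(Ux)$, where

$$\bar\pi(u)=\mathbb E_\nu\big[\pi((1-\tau)u+\tau U\nu)\big].$$

The function $\bar\pi$ is continuous, because $\pi$ is bounded and $U\nu$ has a density.

**A generic index.** For Lebesgue-almost every $a\in\mathbb R^d$, the map $x\mapsto a\cdot x$ is injective on $\mathcal A$ and has an atomless law under $\mathcal D'$. For the second claim, apply Fubini's theorem to the event $a\cdot x=a\cdot x'$, where $x,x'$ are independent draws from $\mathcal D'$ and hence almost surely distinct.

Replace the first row of $U$ by such an $a$, keeping $\bar\pi$ fixed. If $a$ is close enough to the old row, dominated convergence shows that $\mathsf{err}$ increases by at most $\tau$.

**Purification.** The law of $Ux$ under $\mathcal D'$ is now atomless. Apply Fact 4 to $\bar\pi$ and the conditional means of the entries of $1,y,x,yx,xx^\top$ given $Ux$. This yields a deterministic partition of the index space with the same moments, and therefore the same $\mathsf{err}$.

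**Atoms.** The countable set $U\mathcal A$ is null under $\mathcal D'$, so we may reassign its points. Give finitely many atoms their own cells, chosen so that the other atoms have total mass at most $\tau$. Put those others in one further cell. On a single-atom cell, $x$ is almost surely constant, so the cell contributes zero. The resulting partition has $\mathsf{err}\le\varepsilon+O(\tau)$ under $\mathcal D$.

**Calibration.** Let $p$ be the label mean of the cell containing $Ux$. Then $p$ is calibrated, and it merges only cells with equal label means. Under such a merge, the covariance of $y$ and $x$ is the weighted average of the old covariances. Each variance is at least the weighted average of the old variances. Hence $\mathsf{MA}$ is unchanged and $\mathsf{SG}_\alpha$ does not increase. Taking $\tau$ small enough proves the lemma. ∎
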